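# When is the clipped moment estimate of a Hüsler–Reiss variogram a variogram?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clipped moment estimators of Hu and Segers (2026) estimate a Hüsler–Reiss variogram matrix one entry at a time. The resulting matrix defines a distribution only if it is conditionally negative definite. We determine how many exceedances $k$ this takes for well-conditioned models in dimension $d$. Let $N$ be the sum of the squared deviations of the true entries from their mean. If $k/N\to\infty$, the estimate is valid with probability tending to one and is consistent in spectral norm after centering. If $k/N\to0$, it is invalid with probability tending to one. The threshold is of order $d$ when the row means of the variogram are equal, but of order $d^2$ when they are spread out. We also construct a constrained estimator from the same clipped data that is valid and spectrally consistent with $d^{1+\epsilon}$ exceedances, for any $\epsilon>0$.

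## 1 Introduction

Assessing the risk of floods or of delays in a transport network calls for a joint model for the extremes of many variables. The family of Hüsler and Reiss (1989) is a standard choice. Its parameter is a conditionally negative definite matrix $\Gamma$, the variogram matrix. Without this property, there is no joint distribution from which to simulate or to compute probabilities.

The empirical variogram of Engelke and Volgushev (2022) is conditionally negative semidefinite by construction, but it can be strongly biased. Hu and Segers (2026) reduce the bias by clipping small observations and solving a separate moment equation for each pair of variables. They prove asymptotic normality in fixed dimension and fit models with about thirty variables. Nothing in their construction forces the entries to form a variogram matrix. We ask when they do.

Earlier work suggests two different answers. High-dimensional bounds for rank-based tail estimators, such as those of Engelke, Lalancette and Volgushev (2021) and Bücher et al. (2026), control the largest entrywise error. Entrywise errors of order $k^{-1/2}$ guarantee validity only when $k\gg d^2$. For correlation matrices, this argument is known to be wasteful. In a well-conditioned Gaussian copula model, entrywise inversion of Kendall's tau or Spearman's rho is spectrally consistent once the sample size is of larger order than $d$ (Mitra and Zhang, 2014; see also Wegkamp and Zhao, 2016, and Han and Liu, 2017). Hansen (2026) studies the repair of correlation matrices perturbed by independent noise. We know of no result that locates the validity threshold of a pairwise estimator in extremes.

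We show that both answers occur, as does every order between them. For well-conditioned $\Gamma$, the threshold is
$$
k\asymp N=\sum_{i,j}(\gamma_{ij}-\bar\gamma)^2,
$$
where $\bar\gamma$ is the mean entry. This holds for both moment orders and every fixed clipping level, with unknown margins and without logarithmic factors. In particular, there are models with off-diagonal entries in $\{2,3,4\}$ that require order $d^2$ exceedances. The quadratic cost can be avoided: we give an estimator based on the same clipped ranks for which a nearly linear number suffices.

Section 2 recalls the model and the estimators. Section 3 discusses $N$ and defines the constrained estimator. The results are stated in Section 4 and illustrated in Section 5, and Section 6 concludes. The proofs are in Appendix A.

**Notation.** Let $V=\{1,\dots,d\}$ with $d\ge2$, and let $P=\mathrm{Id}-\mathbf 1\mathbf 1^\top/d$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. The semidefinite order is $\preceq$. We write $\xi_n\asymp_{\mathbb P}a_n$ if $\xi_n>0$ with probability tending to one and both $\xi_n/a_n$ and $a_n/\xi_n$ are $O_{\mathbb P}(1)$.

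## 2 Background

### 2.1 The Hüsler–Reiss model

Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with zero diagonal. For $\Gamma\in\mathcal S$, put
$$
\Sigma(\Gamma)=-\tfrac12P\Gamma P,\qquad \lambda_{\min}(\Sigma)=\min\{u^\top\Sigma u:\|u\|=1,\ \mathbf 1^\top u=0\}.
$$
The parameter space of the Hüsler–Reiss multivariate generalized Pareto distribution (MGPD) is $\mathcal M=\{\Gamma\in\mathcal S:\lambda_{\min}(\Sigma(\Gamma))>0\}$. We call its elements *valid*, and we write $\Sigma=\Sigma(\Gamma)$ for the true parameter.

Let $\Omega=(\omega_{ij})$ be a covariance matrix with diagonal $\zeta$ such that $\gamma_{ij}=\zeta_i+\zeta_j-2\omega_{ij}$. Let $(S_t,W_t)_{t\ge1}$ be a Poisson process with intensity $k\mathrm e^{-s}\,ds\otimes\mathcal N(0,\Omega)$, and set
$$
Y_{ti}=S_t+W_{ti}-\zeta_i/2,\qquad i\in V. \tag{2.1}
$$
The intensity of the points $Y_t$ is $k$ times the Hüsler–Reiss exponent measure, which depends on $\Omega$ only through $\Gamma$ (Kabluchko, Schlather and de Haan, 2009).

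### 2.2 Clipped moment estimators

Let $X_1,\dots,X_n$ be independent copies of a vector $X$ with continuous margins. Let $r_{ti}$ be the rank of $X_{ti}$ in column $i$, counted from the top. For an integer $k<n$, define
$$
\hat Y_{ti}=\log(\kappa/r_{ti}),\qquad \kappa=k(n+1)/n\in[k,k+1).
$$
Fix $c\ge0$ and $\ell\in\{1,2\}$, and put $f(y)=(y+c)_+^\ell$ and $g(y)=1\{y\ge0\}$. The moment function is $e^{(\ell)}(\gamma)=\mathbb Ef(E+\sqrt\gamma Z-\gamma/2)$, where $E$ is standard exponential and $Z$ is an independent standard normal variable. It is smooth with strictly negative derivative on $(0,\infty)$ (Hu and Segers, 2026, Lemma 3.1 and its proof).

The clipped moment estimator $\hat\Gamma\in\mathcal S$ is defined by
$$
e^{(\ell)}(\hat\gamma_{ij})=\frac{\hat e_{ij}+\hat e_{ji}}2\quad(i\ne j),\qquad \hat e_{ij}=\frac1k\sum_tf(\hat Y_{ti})g(\hat Y_{tj}).
$$
An entry whose equation has no solution may be given any value, as this does not affect our results. We write $\hat\Sigma=\Sigma(\hat\Gamma)$.

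## 3 The threshold and a constrained estimator

### 3.1 Dispersion of a variogram matrix

Let $\bar\gamma$ be the mean of all $d^2$ entries of $\Gamma$, and let $\sigma$ be the diagonal of $\Sigma$. The three terms in $\Gamma-\bar\gamma\mathbf 1\mathbf 1^\top=P\sigma\mathbf 1^\top+\mathbf 1(P\sigma)^\top-2\Sigma$ are orthogonal, so
$$
N=\sum_{i,j\in V}(\gamma_{ij}-\bar\gamma)^2=2d\|P\sigma\|^2+4\|\Sigma\|_F^2. \tag{3.1}
$$
The vector $P\sigma$ contains the centered row means of $\Gamma$.

The quantity $N$ has a geometric meaning. The *resistance radius* $\rho=\max\{v^\top\Gamma v/2:\mathbf 1^\top v=1\}$ is the squared circumradius of the simplex with squared edge lengths $\gamma_{ij}$ (Devriendt, 2022; Hentschel et al., 2026). Substituting $v=\mathbf 1/d+u$ gives $\rho=\operatorname{tr}(\Sigma)/d+\sigma^\top\Sigma^+\sigma/4$, where $\Sigma^+$ is the pseudoinverse. Thus $N\asymp d\rho$ whenever the nonzero eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.

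### 3.2 A constrained moment estimator

Fix $a\in(0,1)$ and let $k'=\lfloor k^a\rfloor$. Let $\check\gamma_{ij}$ be the sample variance of
$$
\{\hat Y_{ti}\vee(-c)\}-\{\hat Y_{tj}\vee(-c)\}
$$
over the $k'$ observations with $r_{t1}\le k'$. This is a rooted empirical variogram, computed from the clipped data at a higher threshold. Put $\check\Sigma=\Sigma(\check\Gamma)$ and $\tau=1/\log k$. We define $\Gamma^\star$ as the Frobenius projection of $\hat\Gamma$ on the closed convex set
$$
\mathcal C=\{\Gamma'\in\mathcal S:(1-\tau)\check\Sigma\preceq\Sigma(\Gamma')\preceq(1+\tau)\check\Sigma\}.
$$
Repair by projection is classical (Higham, 2002). Here the two-sided constraint also keeps the result away from the boundary of $\mathcal M$ and removes spurious large eigenvalues.

## 4 Validity and spectral consistency

All limits are taken as $n\to\infty$. The quantities $k$, $d$, $\Gamma$ and the law of $X$ may depend on $n$.

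**Assumption 4.1.** We have $k\to\infty$, and $\lambda_-P\preceq\Sigma\preceq\lambda_+P$ for fixed $0<\lambda_-\le\lambda_+<\infty$.

All off-diagonal entries of $\Gamma$ then lie in $[2\lambda_-,2\lambda_+]$, and $\Gamma$ is well inside $\mathcal M$.

Our second assumption removes the error of the extreme value approximation, so that invalidity cannot be attributed to it. Let $K=\lceil\mathrm e^c(k+1)\rceil$. The *rank table* is the multiset of vectors $(r_{ti}\wedge(K+1))_{i\in V}$ over those $t$ with $\min_ir_{ti}\le K$. Both $\hat\Gamma$ and $\Gamma^\star$ depend on the data only through this table. Let $\mathrm{TV}_n$ be the total variation distance between its law and the law of the rank table of the points (2.1).

**Assumption 4.2.** $\mathrm{TV}_n\to0$.

**Proposition 4.3.**

1. If $k$, $d$ and the law of $X$ are fixed, and $X$ is in the domain of attraction of the Hüsler–Reiss MGPD after marginal standardization, then $\mathrm{TV}_n\to0$.
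2. If $X$ has the copula of the Hüsler–Reiss max-stable distribution, then $\mathrm{TV}_n\le(Kd)^2/(2n)$.
3. If $X$ has the copula of the Hüsler–Reiss MGPD, then $\mathrm{TV}_n\le d(2/\mathrm e)^K+2Kd/n$.

So Assumption 4.2 holds throughout the domain of attraction when $n$ is large enough relative to $k$ and $d$. Our main result is the following dichotomy.

**Theorem 4.4.** Suppose that Assumptions 4.1 and 4.2 hold.

1. If $k/N\to\infty$, then $\|\hat\Sigma-\Sigma\|\to0$ in probability, and $\mathbb P(\hat\Gamma\in\mathcal M)\to1$.
2. If $k/N\to0$, then $\lambda_{\min}(\hat\Sigma)\to-\infty$ in probability, and $\mathbb P(\hat\Gamma\in\mathcal M)\to0$.

When $k$ is at least of order $d$, we also obtain the size of the violation.

**Theorem 4.5.** Under Assumptions 4.1 and 4.2, if $d=O(k)$ and $k/N\to0$, then
$$
-\lambda_{\min}(\hat\Sigma)\asymp_{\mathbb P}\sqrt{N/k},\qquad \|\hat\Sigma-\Sigma\|\asymp_{\mathbb P}\sqrt{N/k}.
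$$

The sample size required by the constrained estimator does not depend on $N$.

**Theorem 4.6.** Suppose that Assumptions 4.1 and 4.2 hold and that $d\le k^{a_0}$ for a fixed $a_0<a$.

1. We have $\|\Sigma(\Gamma^\star)-\Sigma\|\to0$ in probability. With probability tending to one, $\Gamma^\star\in\mathcal M$ and $\|\Gamma^\star-\Gamma\|_F\le\|\hat\Gamma-\Gamma\|_F$.
2. If $N\asymp d^2$ and $k=o(d^2)$, then $1-\|\Gamma^\star-\Gamma\|_F^2/\|\hat\Gamma-\Gamma\|_F^2\asymp_{\mathbb P}1$.
3. If $d$ is fixed, then $\mathbb P(\Gamma^\star=\hat\Gamma)\to1$.

In the quadratic regime, the constraint therefore removes a non-vanishing fraction of the total squared error. In fixed dimension, it leaves the limit distribution unchanged.

## 5 Examples

Let $\gamma_{ij}=\zeta_i+\zeta_j$ for $i\neq j$, where $\zeta_i=1$ for $m$ of the variables and $\zeta_i=2$ for the others. Then $P\preceq\Sigma\preceq2P$ and
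$$
N\asymp d+m(d-m).
$$
Varying $m$ produces every order between $d$ and $d^2$. For $m=d/2$ and $d\ll k\ll d^2$, with probability tending to one, both diagonal blocks of $\hat\Gamma$ are valid but $\hat\Gamma$ is not.

This example shows the mechanism. Through the common term $S_t$ in (2.1), the noise in variable $i$ shifts all estimates $\hat\gamma_{ij}$ together, by an amount of order $k^{-1/2}$. If the shift is the same for all $j$, the centering by $P$ removes it. With two groups, the shift depends on the group of $j$. What remains after centering is a low-rank indefinite matrix of norm about $d/\sqrt k$.

Validity is inherited by principal submatrices, so the negative result also reaches models outside Assumption 4.1. Consider a Hüsler–Reiss tree model with a node of degree $m$. Its neighbors satisfy $\gamma_{ij}=\zeta_i+\zeta_j$, where the $\zeta_i$ are the parameters of the edges at that node. Suppose these stay in a compact subset of $(0,\infty)$ and their empirical variance stays away from zero. Under Assumption 4.2, if $k\to\infty$ and $k=o(m^2)$, then $\mathbb P(\hat\Gamma\in\mathcal M)\to0$, whatever the rest of the tree.

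## 6 Concluding remarks

For well-conditioned models, the clipped moment estimate becomes a variogram matrix at $k\asymp d\rho$, the dimension times the resistance radius. The constants are not explicit, so the theorems do not decide any particular data set. They do suggest checking $\lambda_{\min}(\hat\Sigma)$ in applications such as the Danube study of Hu and Segers (2026), where $d=31$ and $k\le107$.

We have not determined the probability of validity within the window $k\asymp N$. The threshold for ill-conditioned matrices, such as those arising on fine spatial grids, also remains open, as does the effect of an approximation error too large for Assumption 4.2. The guarantees for $\Gamma^\star$ are asymptotic, and we have not studied its tuning in finite samples.

## References

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46, 3422–3450.

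Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Ann. Statist.* 2, 1034–1039.

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Devriendt, K. (2022). *Graph Geometry from Effective Resistances*. Thesis, University of Oxford.

Engelke, S., Lalancette, M. and Volgushev, S. (2021). Learning extremal graphical structures in high dimensions. arXiv:2111.00840.

Engelke, S. and Volgushev, S. (2022). Structure learning for extremal tree models. *J. R. Stat. Soc. B* 84, 2055–2087.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* 23, 23–57.

Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.

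Hentschel, M., Röttger, F., Segers, J. and Engelke, S. (2026). Directional variograms for multivariate extremes. arXiv:2607.03290.

Higham, N. J. (2002). Computing the nearest correlation matrix—a problem from finance. *IMA J. Numer. Anal.* 22, 329–343.

Hu, S. and Segers, J. (2026). Estimating the Hüsler–Reiss variogram matrix by clipped moments. arXiv:2607.19672.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

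Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

Resnick, S. I. (2008). *Extreme Values, Regular Variation and Point Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* 22, 1184–1226.

## A Lemmas and proofs

By Assumption 4.2, it suffices to prove the theorems for the ranks of the points (2.1), with a deterministic $\kappa\in[k,k+1)$. We use the marking theorem and the Campbell and Mecke formulas for Poisson processes (Last and Penrose, 2017).

Take $\Omega=\Sigma+\lambda_-\mathbf 1\mathbf 1^\top/d$. We need only the properties
$$
\lambda_-\mathrm{Id}\preceq\Omega\preceq\lambda_+\mathrm{Id},\qquad\gamma_{ij}=\zeta_i+\zeta_j-2\omega_{ij},
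$$
both of which pass to principal submatrices. Since $P\sigma=P\zeta-2P\Omega\mathbf 1/d$, equation (3.1) gives
$$
N\asymp d(1+\|P\zeta\|^2). \tag{A.1}
$$

Throughout Section A.1, $d\le Lk$ for a fixed $L$. Constants $C$, and those implicit in $\lesssim$, depend only on $c$, $\lambda_\pm$ and any moment orders involved. The $O_{\mathbb P}$ terms may also depend on $L$, but they are uniform in $\Omega$ and in index sets.

Define $\bar f(s,x)=\mathbb Ef(s-x/2+\sqrt xZ)$, and define $\bar g$ likewise. Consider the matrices, with rows indexed by $t$,
$$
F_{ti}=f(Y_{ti}),\quad\hat F_{ti}=f(\hat Y_{ti}),\quad\bar F_{ti}=\bar f(S_t,\zeta_i),
$$
$$
\tilde F=F-\bar F,\qquad\dot F=\hat F-F,\qquad F^*=\tilde F+\dot F,
$$
and their analogues for $g$. Thus $\tilde F$ is centered given $(S_t)$, and $\dot F$ is the error due to ranking. Put $b_t=(1+|S_t|)^3$ and $B=\operatorname{diag}(b_t)$.

For a sufficiently large $C$, the function
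$$
\psi(s)=C(1+s_+)^2\exp\{-(s\wedge0)^2/C\}
$$
bounds twice the conditional $L^4$ norms of $F_{ti}$ and $G_{ti}$ given $S_t=s$. It also bounds $\bar f$, $\bar g$ and their derivatives in $x\in[\lambda_-,\lambda_+]$, as one sees by differentiating the normal density. The conditional $L^4$ norm of $\tilde G_{ti}$ is at most $C\mathrm e^{-s^2/C}$ for all real $s$. These bounds make the sums over $t$ below absolutely convergent almost surely.

### A.1 Lemmas

The first lemma extends an inequality of Latała (2005) to dependent entries. The Gaussian splitting in its proof was used for sign vectors by Barber and Kolar (2018).

**Lemma A.1.** Let the $W_t$ be independent $\mathcal N(0,\Omega)$ vectors. Let $A_{ti}=h_{ti}(W_{ti})$ be centered, with $h_{ti}$ measurable and of polynomial growth.

(a) $\mathbb E(\sum_iA_{ti})^2\le C\sum_i\mathbb EA_{ti}^2$.

(b) If $|h_{ti}|\le a_i$, then $\mathbb E\exp(\sum_iA_{ti})\le\exp(C\sum_ia_i^2)$.

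(c) We have
$$
\mathbb E\|A\|\lesssim\max_t\Big(\sum_i\mathbb EA_{ti}^2\Big)^{1/2}+\max_i\Big(\sum_t\mathbb EA_{ti}^2\Big)^{1/2}+\Big(\sum_{t,i}\mathbb EA_{ti}^4\Big)^{1/4}.
$$

*Proof.* Write $W_t=W_t'+\sqrt{\lambda_-}Z_t$, with independent Gaussian summands and $Z_t$ standard. Given $W'$, the entries of $A$ are independent with means $h^\circ_{ti}(W'_{ti})$, where $h^\circ(x)=\mathbb Eh(x+\sqrt{\lambda_-}Z)$. Differentiation of the normal density and the Cauchy–Schwarz inequality give
$$
(h_{ti}^\circ)'(W'_{ti})^2\le\mathbb E(A_{ti}^2\mid W')/\lambda_-. \tag{A.2}
$$
Part (a) follows by conditioning on $W'$ and applying the Gaussian Poincaré inequality to the conditional mean. For (b), use Hoeffding's lemma given $W'$, and Gaussian concentration for the conditional mean.

For (c), we may assume finitely many rows, by monotone convergence. Latała's theorem is precisely (c) for independent centered entries. It applies to $A-\mathbb E(A\mid W')$, given $W'$. For the conditional mean, the Maurey–Pisier inequality (Pisier, 1986) yields
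$$
\mathbb E\|\mathbb E(A\mid W')\|\le\frac\pi2\,\mathbb E\big\|\big((h^\circ_{ti})'(W'_{ti})W''_{ti}\big)_{t,i}\big\|,
$$
where $W''$ is an independent copy of $W'$. By Jensen's inequality, the right side does not decrease if independent Gaussian noise is added to $W''$ so that its entries become independent $\mathcal N(0,\lambda_+)$ variables. Latała's theorem then applies again, given $W'$. With (A.2) and Jensen's inequality, the two bounds give
$$
\mathbb E\|A\|\lesssim\Big(\mathbb E\max_t\sum_iA_{ti}^2\Big)^{1/2}+\Big(\mathbb E\max_i\sum_tA_{ti}^2\Big)^{1/2}+\Big(\sum_{t,i}\mathbb EA_{ti}^4\Big)^{1/4}.
$$
Now use $\mathbb E\max_j\xi_j\le\max_j\mathbb E\xi_j+(\sum_j\operatorname{var}\xi_j)^{1/2}$. The sum of the variances is at most $C\sum_{t,i}\mathbb EA_{ti}^4$, by (a) for the rows and by independence for the columns. ∎

Let $\tilde F_t$ and $\tilde G_t$ denote rows, and put $J=\mathbb E\tilde F^\top\tilde G/k$. Lemma A.1(a) and the Cauchy–Schwarz inequality imply
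$$
\frac1k\mathbb E\sum_t|\langle u,\tilde F_t\rangle\langle v,\tilde G_t\rangle|\le C\|u\|\|v\|,\qquad\text{so that}\quad\|J\|\le C. \tag{A.3}
$$

**Lemma A.2.** We have $\|B^{-1}\tilde F\|+\|B\tilde G\|=O_{\mathbb P}(\sqrt k)$. If $d/k\to0$, then $\|\tilde F^\top\tilde G/k-J\|\to0$ in probability.

*Proof.* Suppose that, given $(S_t)$, a matrix $A$ is as in Lemma A.1 and its entries have $L^4$ norms at most $q(S_t)$. Part (c) and Campbell's formula give
$$
\mathbb E\|A\|\lesssim\sqrt d\,\sup_s q(s)+\Big(k\int q(s)^2\mathrm e^{-s}ds\Big)^{1/2}, \tag{A.4}
$$
because the fourth-moment term is at most the geometric mean of these two terms. This proves the first claim.

For the second claim, write $F=F'+F''$ with $F'_{ti}=(F_{ti}\wedge m)1\{|S_t|\le m\}$, and center each part given $(S_t)$. The entries of $\tilde F''$ have conditional $L^4$ norms at most $\psi_m(S_t)$, where $\psi_m\le\psi$ and $\psi_m\to0$ locally uniformly as $m\to\infty$. Since $\psi(s)/(1+|s|)^3\to0$ as $|s|\to\infty$, (A.4) and the argument for (A.3) give
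$$
\mathbb E\|B^{-1}\tilde F''\|\le\epsilon_m\sqrt k,\qquad\|\mathbb E\tilde F''^\top\tilde G\|\le\epsilon_mk,\qquad\epsilon_m\to0.
$$
As $\tilde F''^\top\tilde G=(B^{-1}\tilde F'')^\top B\tilde G$, it suffices to treat $F'$ for fixed $m$.

For unit vectors $u,v$, the variable $u^\top\tilde F'^\top\tilde Gv$ is a compound Poisson sum with at most $k\mathrm e^m$ expected terms. By Lemma A.1(b), each term is a product of two sub-Gaussian variables, hence sub-exponential. Bernstein's inequality bounds the probability of a deviation $\epsilon k$ from the mean by $2\exp(-k/C_{m,\epsilon})$. A union bound over two $1/4$-nets of the sphere, each of size at most $9^d$, completes the proof. ∎

Next we control the ranks. Let $T_{1i}<T_{2i}<\cdots$ be the ordered values of $k\exp(-Y_{ti})$. They are the arrival times of a unit Poisson process. By exponential tilting, the attached vectors $W_t$ are independent of these times and are i.i.d. $\mathcal N(\Omega_{\cdot i},\Omega)$. We use the standard gamma moment bounds
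$$
\|T_{ri}-r\|_p\lesssim r^{1/2},\qquad\|\log(T_{ri}/r)\|_p\lesssim r^{-1/2}. \tag{A.5}
$$
Put $\delta_i=|\log(T_{ki}/k)|$. By (A.5) with $p=4$, the event $\mathcal E=\{\max_i\delta_i\le1\}$ has probability tending to one.

**Lemma A.3.** For all $p\ge1$ and $i,j\in V$,
$$
\Big\|\sum_tb_t(|\dot F_{ti}|+|\dot G_{ti}|)\Big\|_p\lesssim\sqrt k,\qquad\|\hat e_{ij}-e^{(\ell)}(\gamma_{ij})\|_p\lesssim k^{-1/2}. \tag{A.6}
$$
Moreover,
$$
\|B^{-1}\dot F\|_F^2=O_{\mathbb P}(d),\quad\|B\dot G\|_F^2=O_{\mathbb P}(d\sqrt k),\quad\|B\dot G\|^2=O_{\mathbb P}(\sqrt{dk}). \tag{A.7}
$$

*Proof.* Fix $i$, let $(r)$ denote the point of rank $r$ in column $i$, and put $w_r=1+|\log(k/r)|$. The variables $S_{(r)}-\log(k/r)$ and $Y_{(r)j}-\log(k/r)$ are bounded in every $L^p$. Hence
$$
\|b_{(r)}^{\pm1}\|_p\lesssim w_r^{\pm3},\qquad \|F_{(r)j}\|_p\lesssim w_r^2.
$$

We have $|\hat Y_{(r)i}-Y_{(r)i}|\le|\log(T_{ri}/r)|+1/k$, so $\|\dot F_{(r)i}\|_p\lesssim w_rr^{-1/2}$ for $r\le2K$. For $r>2K$, the event $\dot F_{(r)i}\ne0$ forces $T_{ri}<r/2$, which has probability at most $\mathrm e^{-r/6}$. The inequalities of Hölder and Minkowski give
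$$
\Big\|\sum_tb_t|\dot F_{ti}|\Big\|_p\lesssim1+\sum_{r\le2K}\frac{w_r^4}{\sqrt r}\lesssim\sqrt k,\qquad\mathbb E\sum_t\frac{\dot F_{ti}^2}{b_t^2}\lesssim1+\sum_{r\le2K}\frac1{rw_r^4}\lesssim1.
$$
The event $\dot G_{(r)i}\ne0$ forces $|T_{ri}-r|\ge|r-k|$. Using (A.5) with a sufficiently high moment, we get
$$
\Big\|\sum_t(b_t^2+F_{tj})|\dot G_{ti}|\Big\|_p\lesssim\sum_{r\ge1}w_r^6\Big(1+\frac{|r-k|}{\sqrt r}\Big)^{-4}\lesssim\sqrt k. \tag{A.8}
$$
Now $\hat F^\top\hat G=F^\top G+\dot F^\top\hat G+F^\top\dot G$. The entry $(F^\top G)_{ij}$ is a Poisson sum with mean $ke^{(\ell)}(\gamma_{ij})$ and cumulants $O(k)$. This proves (A.6) and the two Frobenius bounds.

For the last bound, use $\|B\dot G\|^2\le\|\dot G^\top B^2\dot G\|_F$. The diagonal entries of the latter matrix have $L^2$ norms $O(\sqrt k)$ by (A.8). For $i\ne j$ and $1\le x\le\lceil\sqrt k\rceil$, let
$$
D(x)=\sum_tb_t^2\,1\{|Y_{ti}|\vee|Y_{tj}|\le x/\sqrt k\}.
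$$
The pair $(W_{ti},W_{tj})$ has a uniformly nondegenerate normal density. Thus $D(x)$ has cumulants $O(x^2)$, and $\|D(x)\|_4\lesssim x^2$. Since $\dot G_{ti}\ne0$ implies $|Y_{ti}|\le\delta_i$,
$$
\|1_{\mathcal E}(\dot G^\top B^2\dot G)_{ij}\|_2\le\sum_{x=1}^{\lceil\sqrt k\rceil}\|D(x)\|_4\,\mathbb P\{\sqrt k(\delta_i\vee\delta_j)\ge x-1\}^{1/4}\lesssim1,
$$
by (A.5) with $p=16$. Therefore $\|\dot G^\top B^2\dot G\|_F^2=O_{\mathbb P}(dk+d^2)=O_{\mathbb P}(dk)$. ∎

We now expand the estimator. Write $\operatorname{sym}A=(A+A^\top)/2$ and $\mu(\gamma)=-1/\{2(e^{(\ell)})'(\gamma)\}>0$, and define
$$
U=\frac{F^{*\top}\bar G+G^{*\top}\bar F}{2k},\quad H=\operatorname{sym}\Big(\frac{F^{*\top}G^*}k-J\Big),\quad H_0=\operatorname{sym}\Big(\frac{\tilde F^\top\tilde G}k-J\Big).
$$
Insert $B^{-1}B$ in both products on the right of $F^{*\top}G^*-\tilde F^\top\tilde G=\dot F^\top G^*+\tilde F^\top\dot G$. Lemmas A.2 and A.3 then give
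$$
\|H_0\|=O_{\mathbb P}(1),\quad\|H-H_0\|=O_{\mathbb P}\big((d/k)^{1/4}\big),\quad\|H-H_0\|_F=O_{\mathbb P}(d^{1/2}k^{-1/4}). \tag{A.9}
$$

For nonempty $I\subseteq V$, let $P_I$ be the orthogonal projection on the vectors that are supported on $I$ and sum to zero. Let $\zeta_I$ be the mean of $\zeta$ over $I$, and let $M_I=\operatorname{diag}(\mu(\zeta_I+\zeta_j):j\in V)$. As in Mitra and Zhang (2014), we bound the remainders in Frobenius norm.

**Lemma A.4.** We have
$$
\hat\Sigma-\Sigma=\mu(2\zeta_V)PHP+R,\qquad\|R\|_F^2=O_{\mathbb P}(N/k), \tag{A.10}
$$
$$
P_I(\hat\Sigma-\Sigma)=P_I(U+H)M_IP+R_I,\qquad\|R_I\|_F^2=O_{\mathbb P}\big(d(1+\|P_I\zeta\|^2)/k\big). \tag{A.11}
$$

*Proof.* Let $\Delta_{ij}=(\hat e_{ij}+\hat e_{ji})/2-e^{(\ell)}(\gamma_{ij})$ for all $i,j$. By (A.6) with $p=6$, $\max_{i,j}|\Delta_{ij}|\to0$ in probability. With probability tending to one, all moment equations therefore have solutions, and Taylor's theorem gives
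$$
\big|-\tfrac12(\hat\gamma_{ij}-\gamma_{ij})-\mu(\zeta_i+\zeta_j)\Delta_{ij}\big|\lesssim\Delta_{ij}^2+|\omega_{ij}\Delta_{ij}|. \tag{A.12}
$$
This also holds for $i=j$, because $\omega_{ii}\ge\lambda_-$. Since $\|\Omega\|_F^2\lesssim d$, the right side has squared Frobenius norm $O_{\mathbb P}(d/k)$.

Replacing $\mu(\zeta_i+\zeta_j)$ by $\mu(\zeta_I+\zeta_j)$ in the rows $i\in I$ costs $O_{\mathbb P}(d\|P_I\zeta\|^2/k)$ in squared Frobenius norm. Replacing it everywhere by $\mu(2\zeta_V)$ costs $O_{\mathbb P}(d\|P\zeta\|^2/k)$.

Next,
$$
\Delta=H+U+U^\top+\bar\Delta,\qquad\bar\Delta=\operatorname{sym}(\bar F^\top\bar G-\mathbb E\bar F^\top\bar G)/k.
$$
We can write $(U^\top+\bar\Delta)_{ij}=\phi_j(\zeta_i)$, where the random function $\phi_j(x)$ is obtained by replacing $\bar F_{ti},\bar G_{ti}$ with $\bar f(S_t,x),\bar g(S_t,x)$. These two functions are $\psi(S_t)$-Lipschitz in $x$. Use Campbell's variance formula for the terms without ranks, and (A.6) for the terms containing $\dot F$ or $\dot G$. This gives
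$$
\|\phi_j(x)-\phi_j(x')\|_2\lesssim|x-x'|/\sqrt k.
$$
Left multiplication by $P_I$ annihilates the matrix with entries $\phi_j(\zeta_I)$. Hence
$$
\mathbb E\|P_I(U^\top+\bar\Delta)\|_F^2\lesssim d\|P_I\zeta\|^2/k,
$$
which proves (A.11). For $I=V$, the same argument bounds $UP=(PU^\top)^\top$, and (A.10) follows from (A.1). ∎

The last two lemmas produce negative eigenvalues. The first uses unequal row means.

**Lemma A.5.** Let $z=P\zeta$ and $\theta=\|z\|\sqrt{d/k}$. If $\theta\to\infty$, then $-\lambda_{\min}(\hat\Sigma)\asymp_{\mathbb P}\theta$.

*Proof.* By (A.1), (A.9) and (A.10), $\|\hat\Sigma\|=O_{\mathbb P}(\theta)$. It remains to prove the lower bound. Note that $d\to\infty$, since $\|z\|^2\le\lambda_+^2d$.

*Step 1: a nearly homogeneous set of variables.* Let $\epsilon$ be the reciprocal of a large integer. At least $3d/4$ indices satisfy $|z_i|\le2\|z\|/\sqrt d$. Divide this range of values into $1/\epsilon$ equal intervals. For large $d$, we obtain a set $I$ of even size such that
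$$
\epsilon d/2\le|I|\le\epsilon d,\qquad|\zeta_i-\zeta_{i'}|\le4\epsilon\|z\|/\sqrt d\le4\epsilon\lambda_+\quad(i,i'\in I).
$$
In particular, $\|P_I\zeta\|^2\le16\epsilon^3\|z\|^2$. Put $u=z/\|z\|$. Apply (A.10) to the variables in $I$, and (A.11) to all variables. With $O_{\mathbb P}$ terms uniform in $\epsilon$, this gives
$$
\|P_I\hat\Sigma P_I\|=O_{\mathbb P}(1+\epsilon^2\theta),\qquad\|P_I\hat\Sigma u-P_IUM_Iu\|=O_{\mathbb P}(1+\epsilon^{3/2}\theta). \tag{A.13}
$$

*Step 2: the leading term.* Since $\sum_jz_j=0$, every smooth $h$ satisfies
$$
\sum_jz_jh(\zeta_j)=\sum_jz_j^2\int_0^1h'(\zeta_V+yz_j)\,dy=\|z\|^2\int h'\,d\nu,
$$
for a probability measure $\nu$ on $[\lambda_-,\lambda_+]$ that does not depend on $h$. Consequently,
$$
(UM_Iu)_i=\frac{\|z\|}{2k}Q_i,\qquad Q_i=\sum_t\{F^*_{ti}\alpha(S_t)+G^*_{ti}\beta(S_t)\},
$$
where $\alpha(s)=\int\partial_x\{\mu(\zeta_I+x)\bar g(s,x)\}\,\nu(dx)$, and $\beta$ is defined in the same way with $\bar f$. Both are bounded in absolute value by $C\psi$.

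We have $\bar g(s,x)=\Phi(s/\sqrt x-\sqrt x/2)$, with $\Phi$ the standard normal distribution function. Therefore $\partial_x\log\bar g(s,x)\to\infty$ as $s\to-\infty$, uniformly in $x$. So $\alpha(s)>0$ for all sufficiently negative $s$, while $\alpha(s)\to0$ as $s\to-\infty$. The continuous function $\alpha$ is thus not constant, and $\operatorname{var}\alpha(S)>0$ for every nondegenerate normal $S$.

This variance is continuous in $\zeta_I$, in $\nu$ for the weak topology, and in the mean and variance of $S$. By compactness, it is bounded away from zero when the last two range over a compact subset of $\mathbb R\times(0,\infty)$.

*Step 3: anti-concentration.* We use the conditional independence of concomitants, an idea going back to Bhattacharya (1974). Fix distinct $i,i'\in I$ and condition on columns $i$ and $i'$ of $Y$. This fixes their ranks. The $S_t$ are then independent normal variables with variance in $[\lambda_-/2,\lambda_+/2]$, and $Q_i-Q_{i'}$ is a sum of independent terms.

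Let $\mathcal T=\{t:Y_{ti}\in[3,4],\ Y_{ti'}\in[1,2]\}$. On $\mathcal T$, the conditional means of the $S_t$ are bounded. With probability tending to one, uniformly in the pair, $|\mathcal T|\ge k/C$ and $|\hat Y-Y|\le1/4$ on $\mathcal T$ in both columns. This follows from the law of large numbers for Poisson processes.

On this event, for $t\in\mathcal T$, we have $\hat G_{ti}=\hat G_{ti'}=1$ and $1/2\le\hat F_{ti}-\hat F_{ti'}\le C$. The $t$-th term of $Q_i-Q_{i'}$ differs from
$$
(\hat F_{ti}-\hat F_{ti'})\alpha(S_t)
$$
by at most $C\epsilon\psi(S_t)^2$. For small $\epsilon$, its conditional variance is at least $1/C$ by Step 2, and its third absolute moment is at most $C$. Condition also on the $S_t$ with $t\notin\mathcal T$, and apply the Berry–Esseen theorem. For every $\eta>0$, we obtain
$$
\mathbb P(|Q_i-Q_{i'}|\le\eta\sqrt k)\le C\eta+o(1).
$$

Split $I$ into disjoint pairs. By Markov's inequality, with probability at least $1-2C\eta-o(1)$, at least half of the pairs satisfy $|Q_i-Q_{i'}|>\eta\sqrt k$. In that case,
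$$
\|P_IUM_Iu\|^2\ge\frac{\|z\|^2}{8k^2}\sum_{\text{pairs}}(Q_i-Q_{i'})^2\ge\frac{\eta^2\epsilon\theta^2}{64}. \tag{A.14}
$$

*Step 4: a negative direction.* On the event (A.14), let $v$ be the unit vector in the direction of $P_IUM_Iu$. By (A.13) and $\|\hat\Sigma\|=O_{\mathbb P}(\theta)$,
$$
(v-\epsilon u)^\top\hat\Sigma(v-\epsilon u)\le-\tfrac14\eta\epsilon^{3/2}\theta+O_{\mathbb P}(1+\epsilon^2\theta).
$$
Choose first $\eta$ and then $\epsilon$ small. For large $k$, the right side is at most $-\eta\epsilon^{3/2}\theta/8$ with probability as close to one as desired. The vector $v-\epsilon u$ sums to zero and has norm at most $2$, which completes the proof. ∎

The second source of negative eigenvalues is that $f$ and $g$ are different functions.

**Lemma A.6.** There is a constant $C$ such that the following holds for every sufficiently large integer $L$. If $d=Lk$ and $\|P\zeta\|=O(1)$, then
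$$
\liminf\mathbb P\{\lambda_{\min}(\hat\Sigma)\le-L/C\}\ge1-C/L.
$$

*Proof.* Put $x_t=P\tilde F_t$, $y_t=P\tilde G_t$ and $\bar\mu=\mu(2\zeta_V)\asymp1$. By (A.3), (A.9) and (A.10), every $v\perp\mathbf 1$ satisfies
$$
v^\top\hat\Sigma v\le C\|v\|^2+\frac{\bar\mu}k\sum_t\langle v,x_t\rangle\langle v,y_t\rangle+v^\top R'v,\qquad\|R'\|_F=O_{\mathbb P}(k^{1/4}). \tag{A.15}
$$

The functions $1,f,g$ are linearly independent. Hence the covariance matrix of $(F_{ti},G_{ti})$ given $S_t=s$ is positive definite, uniformly in $s\in[0,1]$ and in $i$. Apply Lemma A.1(a) to the entries of $\tilde F_t$ and $\tilde G_t$, and to their centered squares and products. It follows that the Gram matrix of $(x_t,y_t)$, divided by $d$, is within $O_{\mathbb P}(d^{-1/2})$ of the average of these covariance matrices.

Call $t$ *good* if $S_t\in[0,1]$ and this Gram matrix has its eigenvalues in $[\eta d,d/\eta]$. For a small $\eta>0$ not depending on $L$, the number of good points is Poisson with mean $(1-\mathrm e^{-1}-o(1))k$. It lies between $k/2$ and $k$ with probability tending to one.

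For good $t$, set $v_t=x_t/\|x_t\|-y_t/\|y_t\|$. Then $2\eta^2\le\|v_t\|^2\le4$, and
$$
\langle v_t,x_t\rangle\langle v_t,y_t\rangle=-\tfrac14\|x_t\|\|y_t\|\|v_t\|^4\le-\eta^5d.
$$
The contribution of the other points is controlled by
$$
\Xi=k^{-2}\sum_{t\text{ good}}\ \sum_{t'\ne t}|\langle v_t,x_{t'}\rangle\langle v_t,y_{t'}\rangle|.
$$
Since $v_t$ depends only on the $t$-th point, the Mecke formula and (A.3) give $\mathbb E\Xi\le C$.

On good points, $1\le b_t\le8$, so Lemma A.2 gives $\|\sum_{t\text{ good}}v_tv_t^\top\|=O_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality, when there are at most $k$ good points,
$$
\frac1k\sum_{t\text{ good}}|v_t^\top R'v_t|\le\frac2{\sqrt k}\|R'\|_F\Big\|\sum_{t\text{ good}}v_tv_t^\top\Big\|^{1/2}=o_{\mathbb P}(1).
$$
By (A.15), the average of $v_t^\top\hat\Sigma v_t$ over the good points is therefore at most $C-\bar\mu\eta^5L+2\bar\mu\Xi+o_{\mathbb P}(1)$. The claim follows because $\mathbb P(\Xi>\eta^5L/4)\le C/L$. ∎

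### A.2 Proofs of the proposition and theorems

**Proof of Proposition 4.3.** For part 1, standardize the sample to exponential margins and subtract $\log(n/k)$. The resulting point process converges in distribution to (2.1) (Resnick, 2008, Proposition 3.21). Almost surely, the limit has infinitely many points and no ties in each column, so the rank table is locally constant there. Since the table takes finitely many values, its law converges in total variation.

For part 2, give the points (2.1) independent uniform labels in $\{1,\dots,n\}$. The componentwise maxima within labels form a Hüsler–Reiss max-stable sample. The two tables agree if the points in the Poisson table, of which there are at most $Kd$, have distinct labels. A union bound over pairs gives the result.

For part 3, order the points by decreasing $\max_iY_{ti}$, and subtract the $(n+1)$-th maximum from the first $n$ points. By homogeneity of the exponent measure, this gives an MGPD sample up to ordering. The tables agree if $T_{Ki}\le2K$ for all $i$ and at most $n$ points satisfy $\max_iY_{ti}\ge\log\{k/(2K)\}$. By the inequalities of Chernoff and Markov, these conditions fail with probabilities at most $d(2/\mathrm e)^K$ and $2Kd/n$. ∎

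**Proof of Theorem 4.4.** If $k/N\to\infty$, then $d/k\to0$ by (A.1). Lemma A.2 and (A.9) give $\|H\|\to0$ in probability. Part 1 follows from (A.10) and $\lambda_{\min}(\Sigma)\ge\lambda_-$.

For part 2, fix $x,\delta>0$. Choose $L$ in Lemma A.6 so large that $L/C>x$ and $C/L<\delta$. It suffices to show that every subsequence has a further subsequence along which
$$
\liminf\mathbb P\{\lambda_{\min}(\hat\Sigma)\le-x\}\ge1-\delta.
$$
We may assume that either $d\le Lk$ throughout or $d>Lk$ throughout. In the first case, (A.1) and $N/k\to\infty$ imply $\theta\to\infty$, so Lemma A.5 applies.

In the second case, retain only the first $Lk$ variables. Their pairwise estimates are unchanged, and $\lambda_{\min}$ can only increase. Along a further subsequence, $\|P\zeta\|$ for these variables either tends to infinity or stays bounded. Lemma A.5 applies in the former case and Lemma A.6 in the latter. ∎

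**Proof of Theorem 4.5.** By (A.1), $\theta\asymp\sqrt{N/k}\to\infty$, so the first claim is Lemma A.5. The second follows from $\|\hat\Sigma-\Sigma\|\ge-\lambda_{\min}(\hat\Sigma)$, together with (A.9) and (A.10). ∎

**Proof of Theorem 4.6.** Consider the $k'$ points with $r_{t1}\le k'$. For these points, the vectors $Y_t-Y_{t1}\mathbf 1$ are i.i.d. normal, and their coordinates have bounded means and variances. Hence
$$
\min_{t,i}Y_{ti}\ge(1-a)\log k-O_{\mathbb P}(\sqrt{\log k}).
$$
With probability tending to one, this minimum exceeds $1$ and $\mathcal E$ occurs. All ranks of these points are then at most $k$, so none of their coordinates is clipped. By (A.5),
$$
\sum_{t:\,r_{t1}\le k'}\|\hat Y_t-Y_t\|^2\le\sum_{i\in V}\sum_{r\le k}\big(|\log(T_{ri}/r)|+1/k\big)^2=O_{\mathbb P}(d\log k).
$$
The vectors $PY_t$ are i.i.d. normal with covariance $\Sigma$. Their sample covariance has spectral error $O_{\mathbb P}(\sqrt{d/k'})$ (Vershynin, 2018, Section 4.7). Combining the two bounds,
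$$
\|\check\Sigma-\Sigma\|=O_{\mathbb P}\big(\sqrt{d\log k/k'}\big)=o_{\mathbb P}(\tau).
$$
Thus $\Gamma\in\mathcal C\subset\mathcal M$ with probability tending to one, and $\|\Sigma(\Gamma^\star)-\Sigma\|=O_{\mathbb P}(\tau)$. When $\Gamma\in\mathcal C$, the projection inequality gives
$$
\|\Gamma^\star-\Gamma\|_F^2\le\|\hat\Gamma-\Gamma\|_F^2-\|\hat\Gamma-\Gamma^\star\|_F^2.
$$
This proves part 1.

By (A.6) and (A.12), $\|\hat\Gamma-\Gamma\|_F=O_{\mathbb P}(d/\sqrt k)$. Under the conditions of part 2, Theorem 4.5 and $\Sigma(\Gamma^\star)\succeq0$ give
$$
\|\hat\Gamma-\Gamma^\star\|_F\ge-\lambda_{\min}(\hat\Sigma)\asymp_{\mathbb P}d/\sqrt k,
$$
and part 2 follows from the projection inequality.

Finally, if $d$ is fixed, then $\|\hat\Sigma-\check\Sigma\|=o_{\mathbb P}(\tau)$. Hence $\hat\Gamma\in\mathcal C$ with probability tending to one, which proves part 3. ∎
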